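# Moving-Target Search with Decreasing Estimates: Linear Slowdown and Undecidable Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shimbo and Ishida removed the maximum from the update rules of Moving-Target Search (MTS), so that estimates may decrease, and proved that the algorithm remains complete. Against a stationary target it is LRTA\*, which converges from any admissible heuristic. We show how badly convergence fails when the target moves. (1) If the target makes at most $k$ moves per trial, the $i$-th trial from a fixed start takes at most $ki+O(1)$ moves, and $O(1)$ moves if $k\le1$. For even $k\ge2$, a target that varies its timing forces linear growth on infinitely many trials, with a slope that tends to $k$ as the starting distance $d$ grows. This holds in every state space with $d\ge6$, for every admissible heuristic and every fixed tie-breaking order. (2) With suitably constructed state spaces and tie-breaking orders, the algorithm simulates any counter program, although it starts from the exact distances and the target repeats the same eight moves in every trial. It is therefore undecidable whether the estimates stabilize.

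## 1 INTRODUCTION

A real-time search agent keeps its heuristic estimates from one trial to the next, in the hope that later trials will be shorter. For LRTA\* with an admissible heuristic, the paths do eventually become optimal [6, 2, 8]. The MTS algorithm of Ishida and Korf [5] applies the same idea to a target that moves. Its updates take a maximum with the old value, so that no estimate ever decreases.

Shimbo and Ishida [8] studied MTS without this maximum. They obtained both its completeness and the convergence of LRTA\* from one accounting identity. Their table of results leaves the convergence of MTS blank once the nondecreasing property is dropped. Since the identity holds for a moving target, one might expect their convergence proof to extend as well.

We show that it extends to the average length of the trials, but not to individual trials. A moving target can store arbitrarily large errors in the table of estimates, and the problem solver may have to pay for all of them at once. The paper has two parts: (1) upper and lower bounds on the growth of trial lengths, and (2) a simulation of counter programs in which the target behaves identically in every trial. Table 1 places these results. Our lower bounds concern the variant of [8], and they assume that ties are broken in a fixed order.

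**Table 1.** Repeated trials without the maximum, from an admissible heuristic. The $i$-th trial has length $c(i)$, and the starting distance is $d$.

| Target's moves per trial | State spaces | Outcome | Source |
|---|---|---|---|
| None | All | Eventually $c(i)=d$ | [2, 8] |
| At most one | All | $c(i)=O(1)$ | Theorem 1 |
| At most $k$ | All | $c(i)\le ki+O(1)$ | Theorem 1 |
| At most $k$ (even, $\ge2$), adversarially timed | All with $d\ge6$ | $\limsup c(i)/i>0$, tending to $k$ as $d\to\infty$ | Theorem 2 |
| The same eight, at the same times | Constructed, with their tie-breaking orders | Linear growth occurs; stabilization is undecidable | Theorem 3 and corollaries |

## 2 PRELIMINARIES

### 2.1 Repeated trials of MTS

The state space is a finite, connected, simple, undirected graph on a set $X$, with unit costs and distance function $h^\star$. The problem solver keeps a table $h:X^2\to\mathbb R$, initially $h_0$, where $h_0(x,x)=0$. The entries $h(\cdot,y)$ form *column* $y$. The table is *$e$-admissible* if $h\le h^\star+e$, and *admissible* if this holds with $e=0$.

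A trial consists of *rounds*. In each round the target moves or skips, and then the solver moves. Let the solver be at $x$ and the target at $y$. If the target moves to a neighbor $y'$, the update is

$$h(x,y)\leftarrow h(x,y')-1. \tag{1}$$

On its own turn the solver moves to a neighbor $x'$ that minimizes $h(x',y)$, with the update

$$h(x,y)\leftarrow h(x',y)+1. \tag{2}$$

The trial ends when the positions coincide. From now on, MTS means this algorithm. Under a *fixed tie-breaking order*, each state has a list of its neighbors, and the solver takes the first minimizer on the list.

All trials start from the same pair $(x_0,y_0)$, at distance $d\ge1$, and each inherits the table from its predecessor. In trial $i$ the solver makes $c(i)$ moves and the target makes $k(i)$ moves. The table *stabilizes* if it is the same at the end of all sufficiently late trials.

We use three results of [8] (Lemma 1 and Theorems 1 and 2 there).

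- **(F1)** The updates preserve $e$-admissibility for every $e\ge0$.
- **(F2)** No trial contains infinitely many skips. In particular, a trial ends if the target makes finitely many moves in it.
- **(F3)** With an admissible table and a stationary target, all sufficiently late trials follow shortest paths.

**Remark 1** With the original rules of [5], the table always stabilizes. Its entries are nondecreasing and bounded above [8, Lemma 1 and Remark 1], and each differs by an integer from one of the finitely many initial entries.

### 2.2 Deficits

**Definition 1** The *deficit* of a pair $w\in X^2$ is $\delta(w)=h^\star(w)-h(w)$. Consider a move that changes the current pair from $w$ to $w'$. If the target makes it, its *gain* is $1+h^\star(w)-h^\star(w')$. If the solver makes it, its *loss* is $1+h^\star(w')-h^\star(w)$, and its *score* is $\delta(w')$ minus its loss.

Gains and losses lie in $\{0,1,2\}$. A step of the target away from the solver has no gain. A step of the solver towards the target has no loss, and we call it *lossless*.

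**Lemma 1** *The solver takes a move of maximum score. A move from $w$ to $w'$ sets $\delta(w)$ to $\delta(w')$ plus the gain, or minus the loss. Resetting the deficit of the current pair to zero affects neither the moves nor the table at the end of a trial.*

**Proof** The first two claims restate the algorithm. Neither (1) nor (2) reads the entry of the current pair, and the next move overwrites it. The last pair of a trial is diagonal, so its deficit is already zero. □

We therefore regard a deficit as being *moved* from $w'$ to $w$. The deficit of the starting pair is discarded when a trial begins. If no neighbor has a deficit in the current column, a fixed order selects the first lossless move.

Let $\Delta_i$ be the total deficit after trial $i$, and $\Delta_0$ its initial value. Let $L_i$, $G_i$ and $\delta_i$ be the total loss, the total gain and the discarded deficit of trial $i$. The identity of [8] takes the following form.

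**Lemma 2** *For every trial $i$,*

$$c(i)-k(i)-d=L_i-G_i=\Delta_{i-1}-\Delta_i-\delta_i. \tag{3}$$

**Proof** The distance between the agents falls from $d$ to $0$, so $-d=(L_i-c(i))+(k(i)-G_i)$. The second equality follows from Lemma 1. □

## 3 GROWTH OF TRIAL LENGTHS

### 3.1 Upper bounds

**Theorem 1** *Let $h_0$ be $e$-admissible, let $k(i)\le k$ for all $i$, and let ties be broken arbitrarily. With constants depending only on the state space, $h_0$, $e$ and $k$:*

*(a) $\sum_{i\le n}c(i)\le(d+k+e)n+O(1)$;*

*(b) $c(n)\le kn+O(1)$;*

*(c) if $k\le1$, then $c(n)=O(1)$.*

**Proof** By (F1), every deficit is at least $-e$. Summing (3) gives (a). Equation (3) also gives $c(n)\le\Delta_{n-1}+O(1)$.

For (b), consider the sum of $\max\{0,-h(w)\}$ over all pairs except the current one. A move from $w$ to $w'$ replaces the value $h(w')$ in this sum by $h(w')+1$ if the solver moves, and by $h(w')-1$ if the target moves. Restarting adds a zero term and removes a nonnegative one. The sum thus grows by at most $k$ per trial, and $\Delta_n\le kn+O(1)$.

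For (c), let $\mu=\min h_0$. Columns other than $y_0$ receive only updates (2), so their entries stay at least $\mu$. The entries of column $y_0$ then stay at least $\mu-1$. Hence $\Delta_n=O(1)$. □

### 3.2 A lower bound in every state space

Fix a tie-breaking order and suppose that $d\ge6$. Write $y=y_0$. Let $x_0,x_1,\dots,x_d=y$ be the shortest path that always takes the first lossless move in column $y$, and put $y'=x_{d-1}$. The target will use only the edge $yy'$. Its first task is to confine the solver to this path.

**Lemma 3** *From any admissible table, finitely many trials with at most one target move each lead to a table with the following properties. The states of the path before $y$ have zero deficit in columns $y$ and $y'$. As long as the target remains in $\{y,y'\}$, the solver never again leaves the path.*

**Proof** Consider repeated LRTA\* trials from $x_0$ in a single column $z$. By (F3), they eventually have no loss. From then on no new nonzero deficit appears, and a deficit that is moved goes one step farther from $z$. Each can be moved only finitely often, so some trial enters only pairs of zero deficit. Every move chosen in that trial is lossless and has score zero. By admissibility, every lossless move has nonnegative score. The trial therefore takes the first lossless move at each step, and leaves zero deficits along its path.

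Train column $y'$ in this way, by letting the target move there in the first round and stay. Then train column $y$ with a stationary target, which leaves column $y'$ unchanged. The path obtained for $y'$ is $x_0,\dots,x_{d-1}$. Indeed, for $j\le d-2$, every lossless move from $x_j$ in column $y'$ is lossless in column $y$, and the move to $x_{j+1}$ is lossless in both.

In both columns, each move off the path now loses to a forward move of score zero. The forward move always has nonnegative score, and entries off the path do not change while the solver stays on it. □

Let $k\ge2$ be even and put $m=\lfloor d/2\rfloor-2$. Errors will be stored at $x_2,x_4,\dots,x_{2m}$. In the next lemma we ignore the pair $(x_0,y)$, whose deficit is discarded.

**Lemma 4** *After the training of Lemma 3, suppose that the nonzero deficits on the path, in these two columns, are confined to the pairs $(x_{2j},y')$ with $1\le j\le m$. In $m+k-1$ trials, with at most $k$ moves each, the target can restore this situation with each of these $m$ deficits increased by $k$.*

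**Proof** Number the trials $i=0,\dots,m+k-2$, and put

$$S_i=\{m+1-i,\ m+3-i,\ \dots,\ m+k-1-i\}\cap\{1,\dots,m+1\}.$$

For each $j\in S_i$, the target steps to $y'$ when the solver is at $x_{2j-2}$, and back to $y$ when the solver is at $x_{2j}$. These are at most $k$ moves. They occur at different positions of the solver, because $S_i$ contains no consecutive integers. They all precede capture, because $2m+2\le d-2$.

We claim that before trial $i$, the deficit stored at $x_{2j}$, for $1\le j\le m$, lies in column $y$ if $j\in S_i$ and in column $y'$ otherwise. This holds for $S_0=\{m+1\}$. In trial $i$, the solver enters $x_{2j}$ in column $y'$ exactly when $j\in S_i$. Its own moves thus enter only pairs of zero deficit. The state behind it has zero deficit in the current column, so it always advances.

For $j\in S_i$, the target's step at $x_{2j}$ has no gain and moves the deficit there to column $y'$. Its step at $x_{2j-2}$ has gain two and moves the deficit there to column $y$. This proves the claim for $i+1$. The cases $j=m+1$ and $j=1$ create no other deficit, except at $(x_0,y)$.

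Finally, $S_{m+k-1}$ is empty, and each $j\in\{2,\dots,m+1\}$ belongs to exactly $k/2$ of the sets. Each stored deficit has therefore increased by $k$. □

**Theorem 2** *Take any state space, any starting pair at distance $d\ge6$, any admissible $h_0$ and any fixed tie-breaking order. For every even $k\ge2$, a target making at most $k$ moves per trial, all along one edge, can force*

$$\limsup_{i\to\infty}\frac{c(i)}{i}\ \ge\ \frac{km}{m+k-1},\qquad m=\lfloor d/2\rfloor-2.$$

**Proof** Apply Lemma 3, finishing at trial $i_0$, and then apply Lemma 4 $N$ times. The deficits on the path in column $y'$ now total $kmN$. In the next trial, numbered $i=i_0+N(m+k-1)+1$, the target moves to $y'$ at once and stays there.

For $1\le j\le d-2$, the solver's last departure from $x_j$ is a forward move. At that moment $\delta(x_{j-1},y')-2\le\delta(x_{j+1},y')$. The right-hand side becomes the final deficit at $x_j$, and the deficit at $x_{j-1}$ is already final. The final deficit at $x_{d-2}$ is zero, so every final deficit on the path in this column is at most $2d$. Hence $L_i\ge kmN-2d^2$. Since $G_i=2$, equation (3) gives $c(i)\ge kmN-2d^2$.

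The table is still admissible, so the procedure can be repeated forever. Choosing $N$ with $N/i_0\to\infty$ proves the theorem. □

Thus two moves per trial is the exact threshold for unbounded trial lengths. For even $k$, the coefficient in Theorem 1(b) cannot be replaced by a smaller constant independent of $d$.

**Remark 2** Theorem 2 includes $h_0=h^\star$, so initial consistency is no substitute for the maximum. Only two columns are read, so overestimating an entry in any other column gives an inadmissible counterexample too.

## 4 UNDECIDABILITY WITH A FIXED ROUTE

The target of Theorem 2 changes its timing between trials. We now remove that freedom, so that the solver faces exactly the same problem every time. We also give it the exact initial table $h_0=h^\star$.

The target uses five states $Y=\{P,W,V,C,B\}$, joined by the edges $PW$, $WV$, $VC$, $CP$ and $CB$. It starts at $P$ and follows this *fixed route* of eight moves.

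| Round | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 and later |
|---|---|---|---|---|---|---|---|---|---|
| Position after its turn | $P$ | $C$ | $P$ | $W$ | $V$ | $C$ | $B$ | $C$ | $V$ |

Rounds 1–4 will read and rewrite an instruction pointer kept in column $P$. The later rounds will operate on a counter, whose value $v$ is kept as a deficit of $4v$.

### 4.1 Counter programs

A *counter program* has finitely many counters, initially zero, and four kinds of instruction:

- INC $r$ increments counter $r$ and jumps to a given instruction.
- OUT $r$ outputs the value of $r$, resets it to zero and jumps.
- TEST $r$ jumps to one instruction if $r$ is zero. Otherwise it decrements $r$ and jumps to another.
- HALT stops.

We assume that no TEST jumps to itself, which can be arranged by duplicating it. Halting is undecidable for programs with two counters and no OUT [7].

Replace each instruction by a chain of *control states*, each carrying an operation. Counter $0$ is an extra counter that remains zero, so Store(0) will have no effect on the counters.

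| Instruction | Operations of its control states |
|---|---|
| INC $r$ | Store($r$), Raise($r$), Store($r$), Raise($r$) |
| OUT $r$ | Store($r$), Drain($r$) |
| TEST $r$ | $t$: Fetch($t$); $t_1$: Store(0); $t_2$: Fetch($t$); $t_3$: Store($r$) |
| HALT | Store(0) |

The map $\mathrm{next}$ follows each chain and then the instruction's jump, which for $t_3$ is the nonzero branch. There are two exceptions. The HALT state is its own successor. For a *test state* $t$, we let $\mathrm{next}(t)$ begin the zero branch and put $\mathrm{alt}(t)=t_1$. An additional control state $q_0$, with operation Store(0), precedes the first instruction.

### 4.2 The state space

We first build a graph called the *core*. Each core state $v$ has a type, which determines numbers $\varphi(v,y)$ for $y\in Y$ by Table 2.

**Table 2.** The values $\varphi(v,y)$.

| Type | $P$ | $W$ | $V$ | $C$ | $B$ |
|---|---|---|---|---|---|
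| $\sigma$ | 1 | 0 | 0 | 1 | 2 |
| $\iota$ | 0 | 0 | 0 | 1 | 2 |
| $\alpha$ | 0 | −1 | 0 | 1 | 2 |
| $\alpha'$ | −1 | −2 | −1 | 0 | 1 |
| $\beta$ | 1 | 0 | −1 | 0 | 1 |
| $\beta'$ | 0 | −1 | −2 | −1 | 0 |
| $\beta''$ | −1 | −2 | −3 | −2 | −1 |
| $\gamma$ | 1 | 0 | −1 | 0 | −1 |
| $\eta$ | 0 | 0 | 0 | −1 | 0 |

The core consists of the following states and edges.

- The control states have type $\alpha$ if their operation is a Store, and type $\iota$ otherwise.
- The solver's starting state $s$ has type $\sigma$ and is adjacent to all control states.
- Each control state $q$ has a *link* $z_q$ of type $\beta$, adjacent to $q$ and $\mathrm{next}(q)$.
- Each counter $r$ has a *home* $u_r$ of type $\beta'$, adjacent to a state $u'_r$ of type $\beta''$.
- Each test state $t$ on counter $r$ has a *probe* $p_t$ of type $\beta$, adjacent to $t$, $\mathrm{alt}(t)$ and $u_r$.
- Each control state $q$ has a *track*. This is the path below, in which each Greek letter denotes a new state of that type.

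| Operation of $q$ | Track |
|---|---|
| Fetch($t$) | $q,\ \alpha,\ p_t$ |
| Store($r$) | $q,\ \alpha',\ u_r$ |
| Raise($r$) | $q,\ \alpha,\ \beta,\ \beta',\ \gamma,\ u_r$ |
| Drain($r$) | $q,\ \alpha,\ \beta,\ \beta',\ \gamma,\ \eta,\ \beta,\ u_r$ |

To complete the state space, join each core state $v$ to each $y\in Y$ by a *spoke*: a path of length $10+\varphi(v,y)$ with new interior states. The neighbor of $v$ on its spoke to $B$ is its *exit*.

The tie-breaking lists begin as follows and continue arbitrarily.

| State | Beginning of its list |
|---|---|
| $s$ | $q_0$ |
| Control state $q$ | exit, $z_q$, first new state of its track |
| $z_q$ | $\mathrm{next}(q)$ |
| $p_t$ | exit, $\mathrm{alt}(t)$, $u_r$ |
| $u_r$ | exit, all neighbors of type $\beta$, $u'_r$ |
| $u'_r$ | exit |
| New state of a track | next state of the track |
| Interior state of a spoke | next state towards $Y$ |

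### 4.3 Lemmas on a single trial

**Lemma 5** *For every core state $v$ and every $y\in Y$, we have $h^\star(v,y)=10+\varphi(v,y)$.*

**Proof** In each row of Table 2, the values differ by at most one across each edge of $Y$. The edges of the core join the following pairs of types:

$$\sigma\iota,\ \sigma\alpha,\ \iota\alpha,\ \iota\beta,\ \alpha\beta,\ \alpha\alpha',\ \alpha'\beta',\ \beta\beta',\ \beta'\beta'',\ \beta'\gamma,\ \gamma\eta,\ \eta\beta.$$

The two rows of each pair differ by at most one in every column. Hence a path from $v$ to $y$ that uses one spoke is no shorter than the direct spoke. Any other simple path uses at least three spokes and has length at least $21$, whereas the direct spoke has length at most $12$. □

All gains and losses within the core can now be read from Table 2. Also $d=11$, so a trial in which the target completes its route has

$$c(i)=19+L_i-G_i. \tag{4}$$

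**Lemma 6** *Let $v$ be a control state, a probe, a home or a state $u'_r$. The move to its exit has loss two in columns $P,W,V,C$.*

*Suppose that the solver is at $v$ after round 6, and that nonzero deficits occur only at core states and outside column $B$. Then the rest of the trial has no gain or loss and moves no nonzero deficit.*

**Proof** Let $\ell=h^\star(v,B)$, so that $h^\star(v,C)=\ell-1$. The $j$-th state $v_j$ on the spoke to $B$ satisfies

$$h^\star(v_j,y)=\min\{j+h^\star(v,y),\ \ell-j+h^\star(B,y)\}\qquad(y\in Y).$$

For $y\ne B$ we have $h^\star(B,y)=1+h^\star(C,y)$. The triangle inequality then gives $h^\star(v_1,y)=1+h^\star(v,y)$, which is the first claim.

Since $h^\star(v,V)\ge\ell-2$, the same formula shows that the pairs

$$(v,C),\ (v,B),\ (v_1,B),\ (v_1,C),\ (v_2,C),\ (v_2,V)$$

have distances $\ell-1,\ell,\ell-1,\ell,\ell-1,\ell$. The lists select these moves. The only core entry read outside column $B$ is $(v,C)$, whose deficit was set to zero in round 7. The solver then follows the spoke to $B$ and continues through $C$ to $V$ without loss. □

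**Definition 2** A table is *regular with marker at $q$* if its nonzero deficits are confined to $(s,P)$, $(q,P)$ and one pair for each counter, and if $\delta(q,P)>0$ or $q=q_0$. The deficit belonging to counter $r$ is its *token*. It lies at $(u_r,C)$ or $(u_r,V)$, or at $(p_t,C)$ or $(t,C)$ for a test state $t$ on $r$. A token of amount zero may be regarded as lying at any of these places.

The exact table is regular with marker at $q_0$.

**Lemma 7** *Let a trial begin with a regular table with marker at $q$. Suppose that no token lies in column $C$ at $q$ or at a neighbor of $q$, except possibly at $p_q$ if $q$ is a test state. Put $q'=\mathrm{alt}(q)$ if there is a positive token at $(p_q,C)$, and $q'=\mathrm{next}(q)$ otherwise.*

*Then rounds 1–4 place the marker at $q'$ and bring the solver without loss to the first new state of the track of $q'$. A positive token at $(p_q,C)$ moves to $(q,C)$, and no other token moves. The total gain is two if $q'$ carries a Store, and one otherwise.*

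**Proof** In round 1 the move from $s$ to any control state is lossless. The marker selects $q$, as does the list if $q=q_0$, and the old marker moves to $(s,P)$.

In round 2 the target's move has no gain. The moves to $z_q$ and, if it exists, to $p_q$ are lossless. A positive token at $p_q$ wins and moves to $(q,C)$. Otherwise the list selects $z_q$.

In round 3 the target's move again has no gain. The solver is not adjacent to $s$, so it sees no deficit, and its list selects the lossless move to $q'$.

In round 4 the move from $P$ to $W$ has gain one at type $\iota$ and gain two at type $\alpha$. This creates the new marker at $(q',P)$. In column $W$, neither the exit nor $z_{q'}$ is lossless, but the first step of the track is. □

**Lemma 8** *Continue the trial of Lemma 7. Let $r$ be the counter on which $q'$ operates, and suppose that all other tokens lie in column $C$. In each case below, the rest of the trial acts as shown on the token of $r$, of amount $a\ge0$, and changes no other deficit.*

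| Case | Operation | Token before | Token after | New amount | Trial length |
|---|---|---|---|---|---|
| (a) | Store($r$) | $(u_r,C)$ | $(u_r,V)$ | $a$ | 17 |
| (b) | Store($r$) | $(p_t,C)$, $a\ge2$ | $(u_r,C)$ | $a-2$ | 19 |
| (c) | Fetch($t$) | $(u_r,C)$ | $(p_t,C)$ | $a$ | 18 |
| (d) | Fetch($t$) | $(t,C)$, $a\ge4$ | $(p_t,C)$ | $a-2$ | 20 |
| (e) | Raise($r$) | $(u_r,V)$ | $(u_r,C)$ | $a+2$ | 16 |
| (f) | Drain($r$) | $(u_r,V)$, $a$ even | $(u_r,C)$ | 0 | $18+a$ |

**Proof** Column $P$ is not used again, and none of the moves below reads another counter's token. In round 5 the solver takes the second step of the track without loss. The target's moves in rounds 5 and 6 have no gain.

*Store.* The solver is at $u_r$ when round 6 begins. In (a), the target's move carries the token to $(u_r,V)$. The solver then sees no deficit and goes to $u'_r$, its first lossless neighbor. In (b), the move to $p_t$ has score $a-2\ge0$ and precedes every lossless move on the list. The solver takes it, leaving $a-2$ at $(u_r,C)$. Lemma 6 completes both cases.

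*Fetch.* The solver is at $p_t$ when round 6 begins. In (c), $u_r$ is its first lossless neighbor and has score $a\ge0$, so it goes there. In (d), the move to $t$ has score $a-2>0$ and wins. In both cases the token arrives at $(p_t,C)$, and Lemma 6 applies.

*Raise and Drain.* In rounds 6, 7 and 8 the solver follows the track through columns $C$, $B$ and $C$. Each of these steps lowers $\varphi$ from $0$ to $-1$, and each intervening target move raises it to $0$. There is no gain or loss.

In (e), the solver is now at $u_r$. The target's move in round 9 has gain two and carries the token to $(u_r,C)$. Column $V$ is then exact, so the solver finishes along a shortest path.

In (f), the solver is at the state of type $\eta$, where the target's last move has no gain. It moves without loss to the last new state $b$ of the track and then to $u_r$, which puts the token at $(b,V)$. While the amount is at least two, returning to $b$ has nonnegative score and precedes every lossless move on the list. The solver returns, with loss two, and then goes to $u_r$ again. After a total loss of $a$, column $V$ is exact and the solver finishes along a shortest path.

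The lengths follow from (4). □

### 4.4 Simulation and consequences

**Theorem 3** *From a counter program with $n$ instructions one can construct, in polynomial time, a state space with $O(n)$ states and a fixed tie-breaking order with the following properties. Starting from $h_0=h^\star$, against the fixed route:*

*(a) MTS simulates each executed instruction in at most four trials.*

*(b) The trial that completes an output of value $v$ has length $18+4v$. Every other trial has length at most $20$.*

*(c) The table stabilizes if and only if the program halts. In that case all sufficiently late trials have length $17$.*

*(d) Nonzero deficits occur only at pairs of a core state and a state of $Y$. If no counter exceeds $b\ge1$, no deficit exceeds $4b$.*

**Proof** Each trial advances the marker by Lemma 7 and performs the operation of the new control state by Lemma 8. We show by induction that, before the first operation of an instruction, each counter of value $v$ has a token of amount $4v$ at its home in column $C$.

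For INC, cases (a), (e), (a), (e) of Lemma 8 add four. For OUT, cases (a) and (f) empty the token, in a trial of the stated length.

For TEST, case (c) moves the token to $(p_t,C)$. If its amount is zero, the next trial enters the zero branch. Otherwise the next trial moves the token to $(t,C)$ and the marker to $t_1$, whose operation has no effect. At $t_2$ and $t_3$, cases (d) and (b) return the token home with its amount reduced by four.

The hypothesis of Lemma 7 holds throughout. Homes are not adjacent to control states. A token lies at $p_t$ only when the marker is at $t$, which is allowed, or at $t_2$, which is not adjacent to $p_t$. It lies at $t$ only when the marker is at $t_1$, and control states are not adjacent to one another. The hypothesis of Lemma 8 holds because a token placed in column $V$ is removed by the very next operation. This proves (a), (b) and (d).

Until HALT is reached, the marker changes its position in every trial. Afterwards the trial from the HALT state to itself repeats, with length $17$ and the same final table. This proves (c). □

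In the following corollaries, an *instance* is a state space with a starting pair and a fixed tie-breaking order. The initial table is $h^\star$, and the target follows the fixed route.

**Corollary 1** *There are an instance and a constant $\varepsilon>0$ such that $c(i)\ge\varepsilon i$ for infinitely many $i$.*

**Proof** Use a program that sets counter 1 to one and then repeats the following stage. It empties counter 1, adding two to counter 2 and one to counter 3 for each unit. It then transfers counter 2 to counter 1 and outputs counter 3. The value $2^j$ is output within $O(2^j)$ instructions. Apply Theorem 3(a) and (b). □

**Corollary 2** *It is undecidable whether the table of an instance stabilizes, and whether its trial lengths are bounded. No computable function of the instance size bounds the number of trials before stabilization on those instances that stabilize.*

**Proof** Given a two-counter program, insert before each instruction a routine that increments a third counter and outputs a copy of it, using two scratch counters. If the program halts, the table stabilizes and the lengths are bounded. Otherwise the table does not stabilize and the lengths are unbounded.

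The table at the end of a trial determines all later trials. A computable bound would therefore decide stabilization: run that many trials and compare two consecutive tables. □

Unbounded deficits require negative estimates, so a natural repair is to *clip* each updated value at zero. This makes the number of tables finite, but does not make stabilization fast.

**Corollary 3** *With clipping, deciding whether an instance stabilizes is PSPACE-complete. With or without clipping, there are instances with $n$ states that stabilize only after $2^{\Omega(n)}$ trials, although $h^\star-4\le h\le h^\star$ at all times.*

**Proof** If all counters stay in $\{0,1\}$, deficits are at most four and occur only at pairs of distance at least seven. Clipping then has no effect.

Such a program can count through $j$ bits and halt, using $O(j)$ instructions and at least $2^j$ steps. This gives the second claim. Such programs also simulate polynomial-space Turing machines, with one counter per tape bit and with the head position and machine state in the instruction label. Replacing rejection by an infinite loop gives hardness.

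For membership, clipped entries are integers in $[0,|X|]$. Every trial ends, since clipping is inactive once the target stops. The process is deterministic and its configurations have polynomial size, so polynomial space suffices to test whether two consecutive trials ever end with the same table. □

## 5 RELATED WORK

**Moving-Target Search** The algorithm and the heuristic disparity argument are due to Ishida and Korf [5]. The closest work is that of Shimbo and Ishida [8], who introduced the variant studied here. Our Lemmas 1 and 2 recast their update equations and their identity in terms of deficits, and Theorem 1(a) is their summation argument. For a stationary target the terms $c(i)-d$ are nonnegative, so a bounded sum implies convergence. For a moving target the terms $c(i)-k(i)-d$ can be negative, and our lower bounds exploit this. We know of no earlier lower bound for repeated trials of this variant.

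**LRTA\*** Convergence for a stationary goal was proved by Korf [6] and, without consistency, by Barto, Bradtke and Singh [2]. Later work treats weighted heuristics, deeper look-ahead and backtracking [9, 4]. Sturtevant and Bulitko [10] prove lower bounds on the revisits needed to correct a poor initial heuristic. In our examples the heuristic can be perfect initially, so that learning itself creates all the errors.

**Undecidable dynamics** Reduction from counter machines [7] is a standard technique, used for example for the stability of piecewise affine systems [3]. Andrade, Frongillo and Piliouras [1] showed that continuous-time replicator learning in games is Turing complete. Those constructions choose the numerical coefficients of the dynamics, whereas here only an unweighted graph and its neighbor lists depend on the program. Our examples rely on the fact that one entry $h(x,y)$ serves several stages of the target's route. This is a form of perceptual aliasing, a known obstacle to value learning [11].

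## 6 CONCLUSION

We have established two limits on extending the convergence theorem of [8] to moving targets. (1) Two target moves per trial suffice for linearly growing trial lengths, in every state space with starting distance at least six, for every admissible heuristic and fixed tie-breaking order. One move does not suffice, and faster growth is impossible. (2) Even with exact initial estimates and one fixed route of eight moves, no algorithm can tell from the state space and its tie-breaking order whether learning stabilizes. The maximum in the original rules is unnecessary for completeness, but it cannot be dropped without losing convergence.

Several questions remain open. We do not know whether a fixed route of fewer than eight moves suffices for undecidability, or whether the simulation can be carried out on grids. The simulation also depends on its neighbor lists, and we have not analyzed random tie-breaking.
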